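\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tB}{\widetilde B}
\begin{document}
\title[Minimax Drift Estimation with Vanishing Volatility]{Minimax Estimation of the Drift Parameter in Fractional Stochastic Differential Equations with Vanishing Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Amorino, Coutin and Marie estimate $\theta$ from $N$ independent copies of $dX=\theta b(X)dt+\sigma(X)dB$, where $B$ is a fractional Brownian motion, with quadratic risk $O(1/N)$. One of their assumptions is that $\sigma$ stays away from zero, and under it this rate cannot be improved. We determine the minimax risk when the assumption fails. The coefficients are smooth with bounded derivatives of every order, $\theta$ lies in a compact interval of $(0,\infty)$, and $\sigma$ degenerates at a single point, to order $k$, across which the drift can carry the process. For every Hurst parameter $H\in(0,1)$, the minimax risk under continuous observation is $q^{(1+o(1))N}$, where $q$ is the largest probability that a path does not cross. With $n$ equally spaced observations per path and $N,n\to\infty$, a term of order $N^{-1}n^{-2(k-1+H)}$ is added, and we identify its exact constant. For Brownian noise and a simple zero, the universal factor in the information is $2\sqrt3\,\pi$.
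\end{abstract}
\maketitle

\section{Introduction}
This paper is about the scalar equation
\begin{equation}\label{sde}
X_t=x_0+\theta\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s,
\end{equation}
where $B$ is a fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$. The solution is the pathwise one of Doss and Sussmann \cite{Doss,Sus}. It agrees with the Young or geometric rough solution when $H>1/3$, and with the Stratonovich solution when $H=1/2$. The only unknown is $\theta$, which belongs to a compact interval $\Theta\subset(0,\infty)$ of length $|\Theta|>0$.

We observe $N$ independent copies of $X$, either on the whole of a fixed interval $[0,T]$, or at the times $t_j=j\Delta$, $0\le j\le n$, with $\Delta=T/n$. Our aim is to compute the minimax risk
\[
\mathcal R_{N,n}=\inf_{\check\theta}\sup_{\theta\in\Theta}\E_\theta(|\check\theta-\theta|^2).
\]
The infimum runs over all estimators, and $n=\infty$ stands for continuous observation.

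For additive noise, Marie \cite{Marie} turned the least squares formula based on the Skorokhod integral into a computable fixed-point estimator. Particle systems are treated in \cite{ANS}, and in \cite{APS} for discrete observations. Amorino, Coutin and Marie \cite{ACM} extended the method to multiplicative noise and $H>1/3$. They obtain a risk $O(1/N)$ under sign conditions, a restriction on $T$ and, for $H\le1/2$, boundedness of $b$. Their main tool is the following formula for the Malliavin derivative:
\begin{equation}\label{acm}
\mathbf D_sX_t=\sigma(X_t)\exp\left(\theta\int_s^t\psi(X_u)du\right),\qquad
\psi=b'-\frac{\sigma'b}{\sigma},\quad s<t.
\end{equation}
It is proved under the condition $\inf|\sigma|>0$, their Assumption 2.1.

This condition does more than keep $\psi$ finite. When it holds, a standard argument shows that no estimator beats $1/N$ (Proposition \ref{regular}). We show that a single zero of $\sigma$ can change the rate. Suppose that $\sigma(x)\sim ax^k$ at $0$, that $b(0)>0$ and that $x_0<0$, with the regularity stated in Assumption \ref{ass}. Let $p(\theta)$ be the probability that $X$ crosses $0$ before $T$, and let $q=1-\min_\Theta p$. Theorems \ref{continuous} and \ref{discrete} give $\mathcal R_{N,\infty}=q^{(1+o(1))N}$ and
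\begin{equation}\label{main}
\mathcal R_{N,n}=(1+o(1))\frac{\Delta^{2(k-1+H)}}{N}
\max_{\theta\in\Theta}\frac{a^2b(0)^{2k-2}\theta^{2k}}{\mathfrak J_{H,k}\,p(\theta)}+q^{(1+o(1))N}
\end{equation}
as $N,n\to\infty$, with no relation between $N$ and $n$. The constant $\mathfrak J_{H,k}$ is given by a quadratic variational problem that involves only $H$ and $k$.

The exponent has a simple explanation. During the sampling step in which $X$ crosses $0$, the drift moves it by about $\theta b(0)\Delta$, while the noise moves it by about $\Delta^{k+H}$. So this one increment gives $\theta$ up to $\Delta^{k-1+H}$. Turning this into \eqref{main} raises three difficulties.
\begin{itemize}
\item The laws of the full paths are not equivalent, so Girsanov's theorem gives no bound on the information in the discrete sample.
\item The noise must be studied around a random time, without the Markov property.
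\item Increments selected by the path may be biased, and averaging over the copies does not reduce a bias.
\end{itemize}

For Brownian noise, it is well known that information can become infinite in finite time. See Overbeck \cite{Over} for square-root diffusions, Mijatovi\'c and Urusov \cite{MU} for the behaviour of Girsanov densities at a boundary, and Barczy and Pap \cite{BP} for a blow-up at a deterministic time. These works concern continuous observation, as does the recent study \cite{MRY} of explosive drifts with Gaussian noise. Drift rates that improve with the sampling frequency are known for hypoelliptic diffusions \cite{GY}, where a coordinate receives no direct noise at any time. Here the noise vanishes at one random instant only. To our knowledge, both the rate and the constant in \eqref{main} are new even for $H=1/2$.

The proofs borrow several ideas. Representing the score of a discrete sample by Gaussian integration by parts follows Gobet \cite{Gobet}, and we combine it with the van Trees argument \cite{GL}. The flow is controlled by greedy partitions, as in Cass, Litterer and Lyons \cite{CLL}. The crossing time is studied by the stratification method \cite{DLS}. The bias is removed as in indirect inference \cite{GMR}.

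Section \ref{s2} describes the process near the crossing time. Section \ref{s3} states the minimax results, and Section \ref{s4} constructs the estimator. After some remarks in Section \ref{s5}, the proofs are given in Section \ref{s6}. Appendix \ref{app} lists the notation.

\section{Probabilistic preliminaries}\label{s2}
\begin{assumption}\label{ass}
The functions $b$ and $\sigma$ are smooth, and they are bounded together with their derivatives. Moreover, $b(0)>0$, $\inf_{|x|\ge r}|\sigma(x)|>0$ for every $r>0$, and $\sigma(x)\sim ax^k$ as $x\to0$ for some $a\ne0$ and some integer $k\ge1$.
\end{assumption}
Except in Proposition \ref{regular}, we always suppose that Assumption \ref{ass} holds and that $x_0<0$. We take $B$ two-sided and solve \eqref{sde} on $\R_+$, with the same $B$ for all $\theta$. Set
\[
\tau=\inf\{t\ge0:X_t=0\}\wedge(T+1),\quad p(\theta)=\PP_\theta(\tau<T),\quad
q=1-\inf_\Theta p,\quad \eps=\Delta^{k-1+H}.
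\]
For $w\in C_c^\infty(\R)$, define
\[
V(w)=\int_0^1\E\Bigg[\bigg(\sum_{j\in\mathbb Z}w(j-u)\int_j^{j+1}(s-u)^kdB_s\bigg)^2\Bigg]du,
\]
and then
\[
\mathfrak J_{H,k}=\sup\left\{\frac1{V(w)}:w\in C_c^\infty(\R),\ \int w=1\right\},\qquad
\mathcal I(\theta)=\frac{\mathfrak J_{H,k}\,p(\theta)}{a^2b(0)^{2k-2}\theta^{2k}}.
\]
Lemma \ref{dual} shows that $0<\mathfrak J_{H,k}<\infty$.

Let $G$ be a smooth increasing diffeomorphism with $G(0)=0$, $G'=1/b$ near $0$, and $G'=1$ outside a compact set. Then $G(X)$ solves an equation that satisfies Assumption \ref{ass}, with drift function equal to $1$ near $0$ and with $ab(0)^{k-1}$ in place of $a$. This leaves $\tau$, $\mathcal I$ and the risks unchanged. \emph{So we assume from now on that $b=1$ near $0$.}

Let $\phi$ be the flow of $\sigma$: $\partial_v\phi=\sigma(\phi)$ and $\phi(0,z)=z$. The Doss--Sussmann representation based at time $s$, valid on both sides of $s$, is
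\begin{equation}\label{ds}
X_t=\phi(B_t-B_s,Z_t),\qquad
\dot Z_t=\theta\,\frac{b\circ\phi}{\partial_z\phi}(B_t-B_s,Z_t),\qquad Z_s=X_s.
\end{equation}
Write $J_t=\partial X_t/\partial x_0>0$, and let $\partial_g$ be the derivative with respect to $B$ in the direction $\int_0^\cdot g$. Variation of constants gives, for smooth driving paths and then by continuity for all continuous ones,
\begin{equation}\label{var}
\partial_\theta X_t=J_t\int_0^tJ_s^{-1}b(X_s)ds,\qquad
\partial_gX_t=J_t\int_0^tJ_s^{-1}\sigma(X_s)g(s)ds.
\end{equation}

\noindent\textbf{Notation.} The letters $c,C$ denote positive constants, and $\Xi$ denotes a random variable, at least $1$, with finite moments of all orders. They may change from line to line, but they do not depend on $N$, $n$, $\theta$ or the time indices. We put
\[
y_j=\frac{t_j-\tau}{\Delta},\qquad \tB_s=\Delta^{-H}(B_{\tau+\Delta s}-B_\tau),\qquad
\|\tB\|_M=\sup_{|s|\le M}|\tB_s|.
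\]

\begin{proposition}\label{path}
\begin{enumerate}
\item For $t\le T+2$, the variables $X_t$, $J_t$ and $J_t^{-1}$ are bounded by $\Xi$. So are their derivatives of any fixed order in $\theta$ and in directions $g$ with $\|g\|_{L^1}\le1$, and the $H/2$-H\"older norm of $X$ on $[0,T]$.
\item The path $X$ has at most one zero, and it is positive afterwards. For $t\in[0,T]$,
\begin{equation}\label{cone}
\Xi^{-1}|t-\tau|\le|X_t|\le\Xi|t-\tau|.
\end{equation}
\item There are increasing events $\Omega_n$, not depending on $\theta$, with $\PP(\Omega_n^c)=O(n^{-\ell})$ for every $\ell$, such that the following holds on $\Omega_n$ for fixed $M$ and $n\ge n(M)$. If $t\le T$ and $|X_t|\le M\Delta$, then $\tau<T+1$ and $|t-\tau|\le CM\Delta$. If $\tau<T+1$, then $\tau\ge M\Delta$ and, for $|s|\le M$, we have $b(X_{\tau+\Delta s})=1$ and
\begin{gather}
\frac{X_{\tau+\Delta s}}{\Delta}=\theta s+O(\Xi\Delta^{H/2}),\qquad
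\frac{J_{\tau+\Delta s}}{J_\tau}=1+O(\Xi\Delta^{H/2}),\label{first}\\
\frac{X_{\tau+\Delta s}}{\Delta}=\theta s+a\theta^k\eps\int_0^sr^kd\tB_r+O(\Xi\Delta^{H/2}\eps\|\tB\|_M).\label{second}
\end{gather}
\end{enumerate}
\end{proposition}

\begin{remark}
By \eqref{first}, $X$ is differentiable at its zero, with derivative $\theta$. This shows what becomes of \eqref{acm}. Away from $\tau$, the logarithmic derivative of $J/\sigma(X)$ is $\theta\psi(X)$. The ratio of its values at $\tau+r$ and $\tau-r$ tends to $(-1)^k$ as $r\downarrow0$. Since $\mathbf D_sX_t=J_tJ_s^{-1}\sigma(X_s)$, for $s<\tau<t\le T$ we get
\[
\mathbf D_sX_t=(-1)^k\sigma(X_t)\exp\left(\theta\ \mathrm{p.v.}\!\int_s^t\psi(X_u)du\right),
\]
where the principal value is taken at $\tau$.
\end{remark}

The next proposition says that, at small scales, the noise looks the same around $\tau$ as around a deterministic time.

\begin{proposition}\label{crossing}
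\begin{enumerate}
\item On $(0,T+1)$, the law of $\tau$ has a density, which is bounded in $L^2$ uniformly in $\theta$. The function $p$ is continuous and takes its values in $(0,1)$.
\item For all $M,\ell\ge1$, $\sup_{n,\theta}\E_\theta(\|\tB\|_M^\ell\one_{\tau<T+1})<\infty$.
\item Let $\theta_n\to\theta$ in $\Theta$. Under $\PP_{\theta_n}(\cdot\mid\tau<T)$, the pair $(\tau/\Delta\bmod1,\tB)$ converges in law to $(U,B)$, where $U$ is uniform on $[0,1]$ and independent of $B$.
\end{enumerate}
\end{proposition}

The last proposition bounds the information in one sampled path. It is the main step of the lower bound.

\begin{proposition}\label{score}
For every $\eta>0$, there are centered random variables $\Lambda_{n,\theta}$ such that, for all $\Phi\in C_b^1(\R^n)$,
\[
\frac d{d\theta}\E_\theta(\Phi(X_{t_1},\dots,X_{t_n}))=\E_\theta(\Phi(X_{t_1},\dots,X_{t_n})\Lambda_{n,\theta}).
\]
They satisfy $\sup_{n,\theta}\eps^2\E(\Lambda_{n,\theta}^2)<\infty$ and, for every $\theta\in\Theta$,
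\[
\limsup_{n\to\infty}\eps^2\E(\Lambda_{n,\theta}^2)\le(1+\eta)\mathcal I(\theta).
\]
\end{proposition}

\section{The minimax risk for the drift parameter}\label{s3}
\subsection{The case of continuous observations}
We begin with the benchmark. Its proof is routine. The first case shows that the rate in \cite{ACM} is optimal. The second shows that a zero of $\sigma$ does not help if the process cannot reach it.

\begin{proposition}\label{regular}
We have $\mathcal R_{N,\infty}\ge c/N$ for all $N\ge1$ in each of the following cases:
\begin{enumerate}
\item $H>1/3$, $b,\sigma\in C^{[1/H]+1}(\R)$ have bounded derivatives, $\sigma$ is bounded and $\inf|\sigma|>0$.
\item Assumption \ref{ass} holds and $x_0>0$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{continuous}
Let $H\in(0,1)$ and $x_0<0$. Under Assumption \ref{ass}, we have $0<q<1$,
\[
\mathcal R_{N,\infty}\le|\Theta|^2q^N\qquad\text{and}\qquad
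\lim_{N\to\infty}\frac1N\log\mathcal R_{N,\infty}=\log q.
\]
\end{theorem}

\begin{remark}
The Skorokhod least squares formula on which \cite{ACM} is built does not achieve this gain. Its error is
\[
\bigg(\sum_{i=1}^N\int_0^Tb(X_s^i)^2ds\bigg)^{-1}\sum_{i=1}^N\int_0^T(b\sigma)(X_s^i)\delta B_s^i.
\]
Suppose that $b(x_0)\ne0$ and that these integrals exist in $L^2$. Their first chaos is the Wiener integral of $s\mapsto\E((b\sigma)(X_s))$, which is nonzero near $s=0$. So $\sqrt N$ times the error has a nondegenerate Gaussian limit.
\end{remark}

\subsection{The case of discrete observations}
Set $\mathcal I_*=\min_\Theta\mathcal I>0$.

\begin{theorem}\label{discrete}
Let $H\in(0,1)$ and $x_0<0$. Under Assumption \ref{ass}, there is $n_0$ such that, for all $N\ge1$ and $n\ge n_0$,
\[
c\,\frac{\Delta^{2(k-1+H)}}N\le\mathcal R_{N,n}\le C\,\frac{\Delta^{2(k-1+H)}}N+|\Theta|^2q^N.
\]
Moreover, as $\min(N,n)\to\infty$,
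\[
(1-o(1))\frac{\Delta^{2(k-1+H)}}{N\mathcal I_*}\le\mathcal R_{N,n}\le
(1+o(1))\frac{\Delta^{2(k-1+H)}}{N\mathcal I_*}+|\Theta|^2q^N.
\]
\end{theorem}

We also have $\mathcal R_{N,n}\ge\mathcal R_{N,\infty}$. Averaging the lower bounds of the two theorems, with weights $1-1/N$ and $1/N$, gives \eqref{main}. Thus there are two regimes, separated by
\[
\ell_*=\frac{2(k-1+H)}{\log(1/q)}.
\]
If $\liminf N/\log n>\ell_*$, then $\mathcal R_{N,n}\sim\eps^2/(N\mathcal I_*)$. If $\limsup N/\log n<\ell_*$, then $N^{-1}\log\mathcal R_{N,n}\to\log q$.

\begin{example}
For $H=1/2$, It\^o's isometry gives $V(w)=\int_\R w(y)^2\int_0^1(y+r)^{2k}dr\,dy$. By the Cauchy--Schwarz inequality and its equality case,
\[
\mathfrak J_{1/2,k}=\int_\R\frac{(2k+1)\,dy}{(y+1)^{2k+1}-y^{2k+1}},\qquad
\mathfrak J_{1/2,1}=\int_\R\frac{dy}{(y+\frac12)^2+\frac1{12}}=2\sqrt3\,\pi.
\]
Consider $dX=\theta\,dt+\tanh(X)\circ dB$ with $x_0<0$. If $n\to\infty$ and $N/\log n\to\infty$, then
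\[
\mathcal R_{N,n}\sim\frac{T}{2\sqrt3\,\pi\,Nn}\max_{\theta\in\Theta}\frac{\theta^2}{p(\theta)}.
\]
This is the rate usually associated with a volatility parameter. With $\tanh^2$ in place of $\tanh$, the order becomes $1/(Nn^3)$.
\end{example}

\section{Construction of the estimator}\label{s4}
Fix $w\in C_c^\infty(\R)$ with $\int w=1$, and $\zeta\in C_c^\infty((0,\infty))$ with $\zeta=1$ on $\Theta$. Extend $\zeta$ by zero. For one path, define
\[
S_j=\frac{X_{t_{j+1}}-X_{t_j}}\Delta,\quad
w_j=\zeta(S_j)\,w\!\left(\frac{X_{t_j}}{\Delta S_j}\right),\quad
A=\sum_{j=0}^{n-1}w_j,\quad Q=\sum_{j=0}^{n-1}w_jS_j,
\]
with $w_j=0$ when $\zeta(S_j)=0$. Near the crossing, the argument of $w$ estimates $y_j$. When $X_T>0$, let $S_*$ be the slope $S_j$ for which $X_{t_j}\le0<X_{t_{j+1}}$.

Let $\overline A$ and $\overline Q$ be the averages over the $N$ copies, and set $\mu_n(\theta)=\E_\theta(Q)/\E_\theta(A)$. The estimator $\check\theta_{N,n}$ is defined as follows.
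\begin{itemize}
\item If $\overline A\ge(1-q)/2$, it minimizes $|\mu_n(\cdot)-\overline Q/\overline A|$ over $\Theta$.
\item Otherwise, it is the projection on $\Theta$ of $S_*$ for the first copy with $X_T>0$. If there is no such copy, it equals $\min\Theta$.
\end{itemize}
The function $\mu_n$ and the number $q$ are determined by the known model, although we have no closed form for them.

\begin{proposition}\label{upper}
There are $n_0$, $C$ and a sequence $r_n\to0$, which may depend on $w$ and $\zeta$, such that for $n\ge n_0$, $N\ge1$ and $\theta\in\Theta$, the estimator is well defined and
\[
\E_\theta(|\check\theta_{N,n}-\theta|^2)\le
\frac{\eps^2}N\left(\frac{V(w)\mathfrak J_{H,k}}{\mathcal I(\theta)}+r_n+\frac C{\sqrt N}\right)+|\Theta|^2q^N.
\]
\end{proposition}

\section{Concluding remarks and perspectives}\label{s5}
The rate $1/N$ of \cite{ACM} is the best possible for nondegenerate noise. Once the process can cross a zero of $\sigma$ as in Assumption \ref{ass}, the optimal rate is faster, and the information is concentrated at the crossing. Indeed, the weight $w$ has compact support, so a bounded number of increments around $\tau$ comes arbitrarily close to the optimal constant.

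We have not evaluated $\mathfrak J_{H,k}$ in closed form for $H\ne1/2$. Volatilities with several zeros, or with a cusp $|x|^\gamma$ for $\gamma<1$, are not covered. The scaling argument of the introduction suggests that $\gamma=1-H$ is critical for a cusp.

\section{Proofs}\label{s6}
We first prove the three propositions of Section \ref{s2}, then the bound for the estimator, and finally the minimax results.

\subsection{Proof of Proposition \ref{path}}
\textbf{Step 1 (bounds on the flow).} Let $s_0=0$, and let $s_{i+1}$ be the first time after $s_i$ at which $|B-B_{s_i}|=1$. Set $\mathcal N=\max\{i:s_i\le T+2\}$. By \eqref{ds}, on each interval $[s_i,s_{i+1}]\cap[0,T+2]$ the solution is a smooth function of $X_{s_i}$, of $\theta$ and of the driving path in the uniform norm. Its displacement and its derivatives of each order are bounded by constants, and its derivative in $X_{s_i}$ is bounded below. By the chain rule, the pointwise quantities in (1) are at most $C^{\mathcal N+1}$.

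If $\mathcal N\ge m$, then $\Sigma_m\ge m$, where
\[
\Sigma_m=\sup\sum_{i=0}^{m-1}\pm(B_{r_{i+1}}-B_{r_i})
\]
and the supremum is over all signs and all $0\le r_0<\dots<r_m\le T+2$. H\"older continuity gives $\E(\Sigma_m)\le Cm^{1-H/2}$. For $H>1/2$ the increments are positively correlated, so each sum has variance at most $(T+2)^{2H}$. For $H\le1/2$, their covariance matrix has nonpositive off-diagonal entries and nonnegative row sums. The variance is then at most $2\sum_i|r_{i+1}-r_i|^{2H}\le Cm^{1-2H}$. Gaussian concentration yields, for large $m$,
\[
\PP(\mathcal N\ge m)\le\exp(-cm^{(1+2H)\wedge2}).
\]
So $C^{\mathcal N+1}$ has moments of all orders.

Let $\|B\|_{H/2}$ be the H\"older seminorm on $[0,T+2]$, and put $\rho=\rho_0\wedge\|B\|_{H/2}^{-2/H}$, where $\rho_0\le1$ is a small constant. Then $1/\rho\le\Xi$. For $|t-s|\le\rho$ we have $|B_t-B_s|\le1$, and \eqref{ds} gives $|X_t-X_s|\le C(|B_t-B_s|+|t-s|)$. The H\"older bound follows.

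\medskip\noindent\textbf{Step 2 (the crossing).} Note that $\phi(v,0)=0$, and that $C^{-1}\le\partial_z\phi\le C$ for $|v|\le1$. Hence, if $\rho_0$ is small, there is a constant $C_1\ge1$ with the following property. Whenever $s\le T+1$ and $|X_s|<\rho/C_1$, the representation \eqref{ds} based at $s$ satisfies
\begin{equation}\label{local}
b(X)=1,\qquad C_1^{-1}\le\dot Z\le C_1,\qquad C_1^{-1}|Z|\le|X|\le C_1|Z|
\end{equation}
on $[s-\rho,s+\rho]\cap\R_+$, and $X$ has the sign of $Z$ there.

The same local argument applies at any zero of $X$, for any continuous driving path. It shows that every zero is isolated and is crossed upwards. So there is at most one.

Let $s\le T$ and $|X_s|<\rho/C_1$. Follow $Z$ forwards if $X_s<0$ and backwards if $X_s>0$. It reaches $0$ within time $C_1|X_s|<\rho$. In the backward case this happens at a positive time, because $x_0<0$. Therefore
\begin{equation}\label{near}
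\tau<T+1\qquad\text{and}\qquad|s-\tau|\le C_1|X_s|.
\end{equation}
If instead $|X_s|\ge\rho/C_1$, then $|X_s|\ge\Xi^{-1}|s-\tau|$ trivially. This proves the lower bound in \eqref{cone}. The upper bound follows from \eqref{local} based at $\tau$ when $|t-\tau|<\rho$, and from $|X_t|\le\Xi$ otherwise.

\medskip\noindent\textbf{Step 3 (the expansion).} Take $\Omega_n=\{\rho\ge\sqrt\Delta\}$. Markov's inequality bounds $\PP(\Omega_n^c)$, and \eqref{near} gives the first claim of (3).

Let $\tau<T+1$, and base \eqref{ds} at $\tau$. By \eqref{local}, $\tau\ge\rho\wedge(|x_0|/C_1^2)\ge M\Delta$ for large $n$. Also $b(X)=1$ and $Z=O(\Delta)$ on $[\tau-M\Delta,\tau+M\Delta]$. For $|v|,|z|\le1$, the flow equation gives
\begin{align*}
\phi(v,z)&=z+avz^k(1+O(|v|+|z|)),\\
1/\partial_z\phi(v,z)&=1-akvz^{k-1}(1+O(|v|+|z|)).
\end{align*}
Put $\varpi=\Delta^H\|\tB\|_M\le1\wedge(\Xi\Delta^{H/2})$. The equation for $Z$ first gives $Z_{\tau+\Delta s}=\theta\Delta s+O(\Delta\varpi)$. Substituting this back, we obtain
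\[
X_{\tau+\Delta s}=\theta\Delta s+a\theta^k\Delta^{k+H}\left(s^k\tB_s-k\int_0^sr^{k-1}\tB_rdr\right)+O(\Delta^k\varpi(\varpi+\Delta)).
\]
Integration by parts turns this into \eqref{second}, which implies the first part of \eqref{first}. Differentiating \eqref{ds} in the initial value gives $J_{\tau+\Delta s}/J_\tau=1+O(\varpi+\Delta)$. \qed

\subsection{Gaussian notation and proof of Proposition \ref{crossing}}
Let $\mathcal H$ be the space of Wiener integrands of $B$. Let $(\mathcal K,\|\cdot\|_*)$ be its dual for the $L^2(\R)$ pairing. By the spectral representation of $B$, these are, up to constant factors in the norms, the homogeneous Sobolev spaces of orders $1/2-H$ and $H-1/2$. For $g\in\mathcal K$, let $W(g)$ be the element of the first chaos such that $\E(W(g)B_t)=\int_0^tg$ for all $t$. Its variance is $\|g\|_*^2$. The Cameron--Martin formula gives $\E(\partial_gF)=\E(FW(g))$ when $F$ is smooth in the direction $g$ and $F,\partial_gF\in L^2$.

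\medskip\noindent\textbf{Step 1 (a conditional density).} Replacing $(\sigma,B)$ by $(-\sigma,-B)$ if necessary, assume in this proof that $\sigma>0$ on $(-\infty,0)$. Take $g=\one_{[0,T+2]}$ and write
\[
B=B^\circ+\xi\int_0^\cdot g,\qquad \xi=W(g)/\|g\|_*^2.
\]
Then $B^\circ$ and $\xi$ are independent. Fix $B^\circ$. In \eqref{ds}, $Z$ is $C^1$ in $(t,\xi,\theta)$, it has the same zero as $X$, and $\dot Z>0$ there. By the implicit function theorem, the set where $\tau<T+1$ is open and $\tau$ is $C^1$ in $(\xi,\theta)$ on it. Since $\sigma(0)=0$, \eqref{var} gives
\[
\partial_\xi\tau=-\frac{J_\tau}\theta\int_0^\tau J_s^{-1}\sigma(X_s)ds<0.
\]
For fixed $\theta$, a component of $\{\xi:\tau<T+1\}$ has no finite right endpoint, since by continuity that endpoint would belong to the set. So this set is an interval, and $\tau$ is injective on it.

Thus, given $B^\circ$, the time $\tau$ has a density $D_\theta$ on $(0,T+1)$. It vanishes off the range of $\tau$, and $D_\theta(\tau)=\gamma(\xi)/|\partial_\xi\tau|$, where $\gamma$ is the density of $\xi$. By \eqref{cone}, $\tau\ge|x_0|/\Xi$ and $|\sigma(X_s)|\ge\Xi^{-1}|s-\tau|^k$ for $s\le T$. Hence $|\partial_\xi\tau|\ge1/\Xi$, and
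\begin{equation}\label{L2}
\E\int_0^{T+1}D_\theta(t)^2dt=\E(D_\theta(\tau)\one_{\tau<T+1})\le C.
\end{equation}
This gives the density bound. In particular $\PP(X_T=0)=0$, so $p(\theta)=\PP_\theta(X_T>0)$ is continuous.

A smooth driving path can keep $X$ at $x_0$. Another can bring $X$ close to $0$ at time $T/2$ and then stay constant, which makes $X_T>0$. The solution map is continuous and $B$ has full support, so $0<p<1$.

\medskip\noindent\textbf{Step 2 (moments).} For deterministic $t$, the process $B^t_s=\Delta^{-H}(B_{t+\Delta s}-B_t)$ is an fBm. Define $B^{\circ,t}$ in the same way from $B^\circ$. Then
\begin{equation}\label{shift}
\sup_t\|B^t-B^{\circ,t}\|_M\le M|\xi|\Delta^{1-H}.
\end{equation}
Moreover,
\[
\E(\|B^{\circ,\tau}\|_M^\ell\one_{\tau<T+1})=\E\int_0^{T+1}D_\theta(t)\|B^{\circ,t}\|_M^\ell dt.
\]
Claim (2) follows from \eqref{L2}, \eqref{shift} and the Cauchy--Schwarz inequality.

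\medskip\noindent\textbf{Step 3 (the limit law).} By the implicit function theorem, $D_{\theta_n}(t)\to D_\theta(t)$ wherever $D_\theta(t)>0$. The total masses on $\Omega\times(0,T)$ are $p(\theta_n)\to p(\theta)$. By Scheff\'e's argument, $D_{\theta_n}\to D_\theta$ in $L^1(\Omega\times(0,T))$.

Let $F_1$ be continuous and $1$-periodic, and let $F_2$ be bounded and Lipschitz on $C([-M,M])$. Using \eqref{shift} twice,
\[
\E_{\theta_n}(\one_{\tau<T}F_1(\tau/\Delta)F_2(\tB))=\int_0^TF_1(t/\Delta)\E(D_\theta(t)F_2(B^t))dt+o(1).
\]
For fixed $r,s,t$, we have $\E(B_s^tB_r)=O(\Delta^{H\wedge(1-H)})$. So $(B^t,B)$ converges in law to a pair of independent fBms. Approximating $D_\theta(t)$ in $L^1$ by bounded continuous functions of $B$, we get
\[
\E(D_\theta(t)F_2(B^t))\to\E(D_\theta(t))\E(F_2(B))
\]
for almost every $t$. By dominated convergence, this also holds in $L^1(0,T)$. Finally, $F_1(\cdot/\Delta)\to\int_0^1F_1$ in the weak-$*$ topology of $L^\infty$ (Fej\'er's lemma). The limit is therefore $p(\theta)\E(F_1(U))\E(F_2(B))$. \qed

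\subsection{Proof of Proposition \ref{score}}\label{proofscore}
For $m\ge k$, let $\mathcal P_m$ be the space of polynomials of degree at most $m$, with the inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ of $L^2(0,1)$. Put $\nu=\min(2,1/(1-H))$, so that $k\nu>1$. For $P_j\in\mathcal P_m$,
\begin{equation}\label{embed}
\Big\|\sum_jP_j(\cdot-j)\one_{[j,j+1)}\Big\|_*\le C_m\Big(\sum_j|P_j|^\nu\Big)^{1/\nu}.
\end{equation}
For $H\le1/2$, this is the Sobolev embedding $L^\nu\subset\mathcal K$. For $H>1/2$, call $f$ the function on the left. Then $\|f\|_*^2=C\int\|f(\cdot+z)-f\|_{L^2}^2|z|^{-2H}dz$, and $\|f(\cdot+z)-f\|_{L^2}^2\le C_m(|z|\wedge1)\sum_j|P_j|^2$.

For $g:\R\to\mathcal P_m$ and $u\in\R$, define the function $g^{[u]}$ on $\R$ by
\[
g^{[u]}(j+r)=g(j-u)(r),\qquad j\in\mathbb Z,\ r\in[0,1).
\]
Its norm is $1$-periodic in $u$. Let $\kappa(y)(r)=(y+r)^k$ and $\kappa^*=\kappa/|\kappa|^2$. Then $\langle\kappa^*,\kappa\rangle=1$ and $|\kappa^*(y)|\le C(1+|y|)^{-k}$. The next lemma is what makes the constants in the upper and lower bounds agree.

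\begin{lemma}\label{dual}
We have $0<\mathfrak J_{H,k}<\infty$. For every $\eta>0$, there are $m\ge k$ and $g\in C_c^\infty(\R;\mathcal P_m)$ such that $\langle g,\kappa\rangle\equiv0$ and
\[
\int_0^1\|(\kappa^*+g)^{[u]}\|_*^2du\le(1+\eta)\mathfrak J_{H,k}.
\]
\end{lemma}

\begin{proof}
The squared norm of $u\mapsto(w\kappa)^{[u]}$ in $L^2([0,1];\mathcal H)$ is $V(w)<\infty$. By \eqref{embed}, $u\mapsto(\kappa^*)^{[u]}$ belongs to the dual space $L^2([0,1];\mathcal K)$. The pairing of the two is $\int w$. So the linear form $(w\kappa)^{[\cdot]}\mapsto\int w$ is bounded and nonzero, and its squared norm is $\mathfrak J_{H,k}$. By the Hahn--Banach theorem, it is represented by an element $(\kappa^*)^{[\cdot]}+\Gamma$ of the dual space with squared norm $\mathfrak J_{H,k}$. Here $\Gamma$ annihilates every $(w\kappa)^{[\cdot]}$. Taking $w$ supported in $(j-1,j)$ shows that, for almost every $u$,
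\begin{equation}\label{constraint}
\Gamma(u)\text{ annihilates }(\cdot-u)^k\one_{[j,j+1)}.
\end{equation}

Multiplication by the indicator of an interval is bounded on $\mathcal H$ and $\mathcal K$, uniformly in the interval. After Fourier transform, this is the boundedness of the Hilbert transform on $L^2(|x|^\alpha dx)$ for $|\alpha|<1$, see \cite{HMW}. Since $C_c^\infty(\R)$ is dense in $\mathcal K$, it follows that $\one_{[-M,M)}\Gamma\to\Gamma$ as $M\to\infty$. So it suffices to approximate each $\Gamma_j=\one_{[j,j+1)}\Gamma$ by some $g^{[\cdot]}$ with $\langle g,\kappa\rangle\equiv0$.

Polynomials are dense in $C^1([j,j+1])$, hence in $\one_{[j,j+1)}\mathcal K$. Thus $\Gamma_j$ is a limit of elements $g^{[\cdot]}$ with $g\in C_c^\infty((j-1,j);\mathcal P_m)$ and $m$ arbitrary. By \eqref{constraint}, $\langle g,\kappa\rangle\to0$ in $L^2(j-1,j)$ along this approximation. Replacing $g$ by $g-\langle g,\kappa\rangle\kappa^*$ therefore keeps the limit and enforces the constraint.
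\end{proof}

Fix $m$ and $g$ as in the lemma. Let $\Pi$ be the orthogonal projection on $\mathcal P_m$.

\medskip\noindent\textbf{Step 1 (a shift of the noise that imitates a change of $\theta$).} For $0\le j<n$, define
\[
f_j(r)=\frac{J_{t_j}}{J_{t_j+\Delta r}}\sigma(X_{t_j+\Delta r}),\quad
c_j=\int_{t_j}^{t_{j+1}}\frac{J_{t_j}}{J_s}b(X_s)ds,\quad
v_j=\frac{\Delta^{1-k}}{a\theta^k}\,g\!\left(\frac{X_{t_j}}{\theta\Delta}\right),
\]
and
\[
h_j=v_j+\frac{c_j-\langle f_j,v_j\rangle}{|\Pi f_j|^2}\,\Pi f_j\in\mathcal P_m.
\]
Step 2 shows that the denominator is positive. Set $h(t_j+\Delta r)=\Delta^{-1}h_j(r)$ for $r\in[0,1)$, and $h=0$ outside $[0,T)$. Since $\langle f_j,h_j\rangle=c_j$, \eqref{var} gives
\begin{equation}\label{match}
\partial_hX_{t_j}=\partial_\theta X_{t_j},\qquad 0\le j\le n.
\end{equation}

\noindent\textbf{Step 2 (bounds).} Let $(e_l)$ be an orthonormal basis of $\mathcal P_m$, and put
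\[
e_{j,l}(t)=\Delta^{-1}e_l((t-t_j)/\Delta)\one_{[t_j,t_{j+1})}(t),\qquad
\partial_{j,l}=\partial_{e_{j,l}},\qquad h_{j,l}=\langle h_j,e_l\rangle.
\]
Then $h=\sum h_{j,l}e_{j,l}$ and $\|e_{j,l}\|_{L^1}\le1$. Write $d_j=\Delta(1+|y_j|)$. By \eqref{cone}, $\|f_j\|_\infty\le\Xi d_j^k$.

For every continuous driving path, $f_j$ has at most one zero. Let $r_0$ be the point where it changes sign, or $r_0=0$ if it does not. Testing against $r-r_0$ and using \eqref{cone},
\[
|\Pi f_j|\ge\int_0^1|f_j(r)||r-r_0|dr\ge\Xi^{-1}\Delta^k\int_0^1|y_j+r|^k|r-r_0|dr\ge\Xi^{-1}d_j^k.
\]
So $h_j$ is smooth in the directions $e_{i,l}$ and, for fixed $n$, its derivatives have moments of all orders.

By \eqref{var}, $|\partial_{j,l}X_t|\le\Xi d_j^k$ on $[t_j,t_{j+1}]$. Together with Proposition \ref{path}(1), this gives $\|\partial_{j,l}f_j\|_\infty\le\Xi d_j^k$ and $|c_j|+|\partial_{j,l}c_j|\le\Xi\Delta$. Also $\partial_{j,l}v_j=0$, and $|v_j|\le\Xi\Delta d_j^{-k}$ because $g$ has compact support. Therefore
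\begin{equation}\label{hbound}
|h_j|+|\partial_{j,l}h_j|\le\Xi\Delta^{1-k}(1+|y_j|)^{-k}.
\end{equation}

\noindent\textbf{Step 3 (integration by parts).} Define
\[
\Lambda_{n,\theta}=\sum_{j,l}\big(h_{j,l}W(e_{j,l})-\partial_{j,l}h_{j,l}\big).
\]
Then $\E(\partial_hF)=\E(F\Lambda_{n,\theta})$. So $\Lambda_{n,\theta}$ is centered, and \eqref{match} gives the identity in the proposition. A second integration by parts gives
\[
\E(\Lambda_{n,\theta}^2)=\E(\|h\|_*^2)+\sum_{i,j,l,l'}\E(\partial_{i,l}h_{j,l'}\,\partial_{j,l'}h_{i,l}).
\]
Since $h_j$ depends only on $B_{|[0,t_{j+1}]}$, we have $\partial_{i,l}h_j=0$ for $i>j$. Only the terms with $i=j$ remain, and by \eqref{hbound} their sum is $O(\Delta^{2-2k})=O(\Delta^{2H}\eps^{-2})$. By self-similarity,
\begin{equation}\label{scaled}
\eps\|h\|_*=\Big\|\sum_{j=0}^{n-1}\Delta^{k-1}h_j(\cdot-j)\one_{[j,j+1)}\Big\|_*.
\end{equation}
This is at most $\Xi$ by \eqref{embed} and \eqref{hbound}, which proves the uniform bound.

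\medskip\noindent\textbf{Step 4 (the limit).} Fix $\theta$. The indices with $|y_j|>M$ contribute at most $\Xi M^{1/\nu-k}$ to \eqref{scaled}. In particular, \eqref{scaled} tends to $0$ on $\{\tau>T\}$. On $\{\tau<T\}$, \eqref{first} shows that, almost surely and uniformly over $|y_j|\le M$,
\[
\Delta^{-k}f_j-a\theta^k\kappa(y_j)\to0,\qquad \frac{c_j}\Delta\to1,\qquad
\Delta^{k-1}v_j-\frac{g(y_j)}{a\theta^k}\to0.
\]
Since $\langle g,\kappa\rangle=0$, we get $\Delta^{k-1}h_j-(\kappa^*+g)(y_j)/(a\theta^k)\to0$. Let $F(u)=\|(\kappa^*+g)^{[u]}\|_*^2$, a bounded $1$-periodic function. Letting $n\to\infty$ and then $M\to\infty$, dominated convergence gives
\[
\eps^2\E(\|h\|_*^2)=\frac{\E_\theta(\one_{\tau<T}F(\tau/\Delta))}{a^2\theta^{2k}}+o(1).
\]
As $\tau$ has a density, Fej\'er's lemma shows that the numerator tends to $p(\theta)\int_0^1F$. Lemma \ref{dual} concludes the proof. \qed

\subsection{Proof of Proposition \ref{upper}}
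Put $R=Q-\theta A=\sum_jw_j(S_j-\theta)$. All limits below are for $n\to\infty$, uniformly in $\theta$.

\medskip\noindent\textbf{Step 1 (moments).} We have $w_j=\omega(X_{t_j}/\Delta,S_j)$ for a function $\omega\in C_c^\infty(\R^2)$ with $\omega(\theta y,\theta)=w(y)$. Choose $M_0\ge1$ such that $\omega(x,\cdot)=0$ for $|x|\ge M_0$, and call $j$ \emph{active} if $|X_{t_j}|\le M_0\Delta$. Only active indices contribute to $A$, $R$ and their derivatives.

By Proposition \ref{path}(3), there is a constant $M\ge2$ such that, on $\Omega_n$, an active index forces $\tau<T+1$ and $|y_j|\le M-1$. Enlarge $M$ so that $w$ is supported in $[1-M,M-1]$. On $\Omega_n\cap\{\tau<T+1\}$, for $|y_j|\le M-1$, we have $w_j=w(y_j)+O(\Xi\Delta^{H/2})$ and
\[
S_j-\theta=a\theta^k\eps\int_{y_j}^{y_j+1}r^kd\tB_r+O(\Xi\Delta^{H/2}\eps\|\tB\|_M).
\]
The event $\Omega_n^c$ is negligible because $|A|+|R|\le Cn$. The event $|\tau-T|\le M\Delta$ has probability $O(\sqrt\Delta)$ by Proposition \ref{crossing}(1). Using Proposition \ref{crossing}(2) and H\"older's inequality, we obtain, in every $L^\ell$,
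\begin{align*}
A&=\one_{\tau<T}\sum_{j\in\mathbb Z}w(y_j)+o(1),\\
\frac R\eps&=\one_{\tau<T}\,a\theta^k\sum_{j\in\mathbb Z}w(y_j)\int_{y_j}^{y_j+1}r^kd\tB_r+o(1).
\end{align*}
So $A$ and $R/\eps$ are bounded in every $L^\ell$. The same holds for $\one_{\tau<T}(S_*-\theta)/\eps$, where on $\Omega_n^c$ we use the bound $|S_*|\le\Xi$ from \eqref{cone}.

The two sums are continuous functions of $(\tau/\Delta\bmod1,\tB)$. Proposition \ref{crossing}(3), the stationarity of the increments of $B$ and the compactness of $\Theta$ now give
\begin{equation}\label{moments}
\E(A)\to p(\theta),\qquad\frac{\E(R)}\eps\to0,\qquad
\frac{\E(R^2)}{\eps^2}\to p(\theta)a^2\theta^{2k}V(w).
\end{equation}

\noindent\textbf{Step 2 (the derivative of the bias).} We prove that $\mu_n'\to1$. By Proposition \ref{path}(1), $\E(A)$ and $\E(R)$ are smooth in $\theta$, and $\mu_n(\theta)=\theta+\E(R)/\E(A)$. Proposition \ref{score} gives $\frac d{d\theta}\E(A)=O(1/\eps)$. In view of \eqref{moments}, it remains to show that
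\begin{equation}\label{bias}
\frac d{d\theta}\E(R)\to0.
\end{equation}
To do so, we use the shift of Section \ref{proofscore}, but stop it shortly before the crossing.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $L\ge M_0$, put $\chi_j=\chi(X_{t_j}/(L\Delta))$. Define $h^L$ and $\Lambda^L$ as $h$ and $\Lambda_{n,\theta}$, with $\chi_jh_j$ in place of $h_j$. We have $\partial_{i,l}\chi_j=0$ for $i\ge j$, and $\chi_j\ne0$ forces $|y_j|\ge L/\Xi$ by \eqref{cone}. So Step 3 of Section \ref{proofscore} gives $\|\Lambda^L\|_{L^2}\le CL^{1/\nu-k}/\eps$, with $C$ independent of $L$. Let $\mathcal D=\partial_\theta-\partial_{h^L}$, where $\partial_\theta$ is the total derivative at fixed $B$. Then
\begin{equation}\label{split}
\Big|\frac d{d\theta}\E(R)\Big|=|\E(\mathcal DR)+\E(R\Lambda^L)|\le\E(|\mathcal DR|)+CL^{1/\nu-k}.
\end{equation}
By \eqref{var},
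\[
\mathcal DX_{t_j}=\sum_{i<j}(1-\chi_i)\frac{J_{t_j}}{J_{t_i}}c_i.
\]
Work on $\Omega_n$ and let $j$ be active. If $i<j$ and $\chi_i\ne1$, then $X_{t_i}>-2L\Delta$, so $-2L\Xi\le y_i\le M$. There are at most $\Xi L$ such indices, whence $|\mathcal DX_{t_j}|\le\Xi L\Delta$. Since $\chi_j=0$, \eqref{first} gives
\[
\mathcal D(S_j-\theta)=\left(\frac{J_{t_{j+1}}}{J_{t_j}}-1\right)\frac{\mathcal DX_{t_j}}\Delta+
\frac{J_{t_{j+1}}}{J_{t_j}}\frac{c_j}\Delta-1=O(\Xi L\Delta^{H/2}).
\]
Consequently $\mathcal Dw_j=O(\Xi L)$, while $S_j-\theta=O(\Xi\Delta^{H/2})$. Thus $|\mathcal DR|\le\Xi L\Delta^{H/2}$ on $\Omega_n$. On $\Omega_n^c$, the crude bound $|\mathcal DR|\le\Xi n^2$ suffices. Letting $n\to\infty$ and then $L\to\infty$ in \eqref{split} proves \eqref{bias}.

\medskip\noindent\textbf{Step 3 (the risk).} For $n\ge n_0$, $\mu_n$ is strictly increasing and $\E(A)\ge3(1-q)/4$. The variable
\[
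Y=Q-\mu_n(\theta)A=R-\frac{\E(R)}{\E(A)}A
\]
is centered, and $Y-R=o(\eps)$ in every $L^\ell$. On the event $E=\{\overline A\ge(1-q)/2\}$, Step 2 gives $|\check\theta_{N,n}-\theta|\le(1+o(1))|\overline Y|/\overline A$. By \eqref{moments},
\begin{align*}
\E\left(\frac{\overline Y^2}{\overline A^2}\one_E\right)
&\le\frac{\E(Y^2)}{N\E(A)^2}+C\|\overline Y\|_{L^4}^2\|\overline A-\E(A)\|_{L^2}\\
&\le\frac{\eps^2}N\left(\frac{a^2\theta^{2k}V(w)}{p(\theta)}+o(1)+\frac C{\sqrt N}\right).
\end{align*}
Rosenthal's inequality with exponent $12$ gives $\PP(E^c)\le CN^{-6}$. The probability that no copy crosses is at most $q^N$. So the contribution of $E^c$ to the risk is at most
\[
N\|\one_{\tau<T}(S_*-\theta)\|_{L^4}^2\PP(E^c)^{1/2}+|\Theta|^2q^N\le\frac{C\eps^2}{N^2}+|\Theta|^2q^N.
\]
Adding the two contributions proves the proposition. \qed

\subsection{Proof of Theorem \ref{discrete}}
The upper bounds follow from Proposition \ref{upper}, because $V(w)\mathfrak J_{H,k}$ can be made arbitrarily close to $1$.

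For the lower bounds, let $\lambda$ be a $C^1$ probability density, supported in the interior of $\Theta$, with $\int\lambda'^2/\lambda<\infty$. Let $\Lambda^i_{n,\theta}$ be the variable of Proposition \ref{score} for the $i$-th copy. For an estimator $\check\theta\in C_b^1(\R^{nN})$, integrating the derivative of $\lambda(\theta)\E_\theta(\check\theta-\theta)$ gives
\[
1=\int\lambda(\theta)\,\E_\theta\bigg[(\check\theta-\theta)\bigg(\frac{\lambda'(\theta)}{\lambda(\theta)}+\sum_{i=1}^N\Lambda_{n,\theta}^i\bigg)\bigg]d\theta.
\]
The $\Lambda_{n,\theta}^i$ are independent and centered. By the Cauchy--Schwarz inequality,
\[
\int\lambda(\theta)\E_\theta(|\check\theta-\theta|^2)d\theta\ge
\left(\int\frac{\lambda'^2}\lambda+N\int\lambda(\theta)\E(\Lambda_{n,\theta}^2)d\theta\right)^{-1}.
\]
This extends to all estimators, since $C_b^1$ is dense in $L^2$ of the mixture law of the data. The uniform bound in Proposition \ref{score} gives $\mathcal R_{N,n}\ge c\eps^2/N$. The reverse Fatou lemma gives
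\[
\liminf_{n\to\infty}\ \inf_{N\ge1}\frac{N\mathcal R_{N,n}}{\eps^2}\ge\frac1{(1+\eta)\int\lambda\mathcal I}.
\]
Let $\eta\to0$, and let $\lambda$ concentrate at a minimizer of the continuous function $\mathcal I$. \qed

\subsection{Proofs of Proposition \ref{regular} and Theorem \ref{continuous}}
Let $P_\theta$ be the law of $X_{|[0,T]}$, and let $\|P\wedge P'\|$ be the mass of the minimum of two measures. The two-point bound is
\begin{equation}\label{twopoint}
\mathcal R_{N,\infty}\ge\tfrac14(\theta-\theta')^2\|P_\theta^{\otimes N}\wedge P_{\theta'}^{\otimes N}\|.
\end{equation}
We use F\"ollmer's entropy inequality \cite{Lehec}: if $u$ is progressively measurable, the law of a Brownian motion shifted by $\int_0^\cdot u$ has relative entropy at most $\frac12\E\int u^2$ with respect to Wiener measure. The Volterra representation of $B$ is causal with a causal inverse \cite{DU}. So shifting $B$ by $\int_0^\cdot f$, for an adapted $f$, costs at most $\frac12\E(\|f\one_{[0,T]}\|_*^2)$. Also $\|f\one_{[0,T]}\|_*\le C\|f\|_{C^{H/2}}$, because $H/2>H-1/2$.

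Let $X'$ solve \eqref{sde} with drift $(\theta+(\theta'-\theta)\beta)b$, where $\beta$ is a smooth cutoff or $\beta=1$. Suppose that the $C^{H/2}$ norm of $(\beta b/\sigma)(X')$ is at most $\Xi$. Then $X'$ also solves \eqref{sde} with parameter $\theta$ and noise $B+(\theta'-\theta)\int_0^\cdot(\beta b/\sigma)(X'_s)ds$. Its law $P'$ therefore satisfies
\begin{equation}\label{kl}
\mathrm{KL}(P'\,|\,P_\theta)\le C_\beta(\theta-\theta')^2.
\end{equation}

\noindent\textbf{Proof of Proposition \ref{regular}.} Take $\beta=1$, so that $P'=P_{\theta'}$. In case (1), the Lamperti transform and Gronwall's lemma give $\|X'\|_{C^{H/2}}\le C(1+\|B\|_{H/2})$. The functions $b/\sigma$ and $(b/\sigma)'$ grow at most linearly, so \eqref{kl} holds.

In case (2), $X'$ never vanishes, because zeros are crossed upwards. If $X'_s<\rho/C_1$, following $Z$ backwards in \eqref{local} shows that $s<\rho$ and $x_0\le C_1X_s'$. So $\inf_{[0,T]}X'\ge1/\Xi$. With the H\"older bound of Proposition \ref{path}(1), whose proof does not use the sign of $x_0$, this gives \eqref{kl}.

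In both cases, apply \eqref{twopoint} and Pinsker's inequality with $|\theta-\theta'|=c/\sqrt N$ and $c$ small. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{continuous}.} Proposition \ref{crossing}(1) gives $0<q<1$. If some copy has $\tau<T$, its derivative at $\tau$ equals $\theta$. Hence $\mathcal R_{N,\infty}\le|\Theta|^2q^N$.

Conversely, choose $\theta$ with $1-p(\theta)=q$. For small $r>0$, let $E_r=\{\max_{[0,T]}X\le-r\}$. Take $\beta=1$ on $(-\infty,-r/2]$ and $\beta=0$ on $[-r/4,\infty)$. Then $\beta b/\sigma$ is bounded and Lipschitz, so \eqref{kl} holds. Moreover, $P'$ and $P_{\theta'}$ agree on $E_r$. By Pinsker's inequality,
\[
\|P_\theta\wedge P_{\theta'}\|\ge P_\theta(E_r)-C_r|\theta-\theta'|.
\]
We also have $\|P_\theta^{\otimes N}\wedge P_{\theta'}^{\otimes N}\|\ge\|P_\theta\wedge P_{\theta'}\|^N$. Taking $|\theta-\theta'|=|\Theta|/(2N)$ in \eqref{twopoint} gives
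\[
\liminf_{N\to\infty}\frac1N\log\mathcal R_{N,\infty}\ge\log P_\theta(E_r).
\]
Finally, $P_\theta(E_r)\uparrow\PP_\theta(\tau>T)=q$ as $r\downarrow0$. \qed

\appendix
\section{Summary of the notation}\label{app}
\noindent\textbf{The model.} The volatility satisfies $\sigma(x)\sim ax^k$ at $0$. The crossing time is $\tau$, the crossing probability is $p(\theta)$, and $q=1-\min_\Theta p$. The Jacobian of the flow is $J$.

\medskip\noindent\textbf{The scales.} The mesh is $\Delta=T/n$, and $\eps=\Delta^{k-1+H}$ is the precision given by one crossing path. The $y_j$ and $\tB$ are the grid and the noise, centered at $\tau$ and rescaled.

\medskip\noindent\textbf{The constants.} $V(w)$ is the limiting variance for the weight $w$, and $\mathfrak J_{H,k}$ is the reciprocal of its infimum. The limiting information is $\mathcal I(\theta)$, with minimum $\mathcal I_*$. The letter $\Xi$ denotes a random variable with moments of all orders.
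\end{document}
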